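# Pairs, triples and persistence: The contact points of the minimal cap on the sphere

Claude

*Autonomous unpublished manuscript*

*Abstract:* The smallest cap that contains a fixed fraction of a sample on the unit sphere of $R^p$, $p\ge3$, has between 2 and $p$ observations on its boundary. We find the asymptotic probability of each number. The sampled distribution is assumed rotationally symmetric, with a unique minimal cap centered on its axis and a continuously differentiable density of nonzero slope at the rim of that cap. If the population cap is smaller than a hemisphere, the probability of $m<p$ boundary points is asymptotic to a constant times $n^{-(p-m)}$. For a hemisphere the rate is $n^{-3(p-m)/2}$, and for a larger cap the probability is exponentially small. Each constant is an explicit function of the distribution times a number depending only on $p$ and $m$, which is identified as a limit but not evaluated. The proof rests on a new ratio limit theorem for a multiparameter random walk that is required to stay below zero.

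*Key words:* Directional data, minimal cap, shorth, Poisson hyperplanes, persistence, ratio limit theorem.

*AMS subject classification:* Primary 62H11, 60D05; secondary 60G60, 60G55.

## 1 Background

The shortest interval containing half of a sample on the line has an observation at each end. Its length converges at the square-root rate (Grübel, 1988) and its center at the cube-root rate (Kim and Pollard, 1990). On the sphere, the corresponding object is the smallest cap containing a fraction $\alpha$ of the sample. He and Simpson (1992) studied the robustness of such estimators, and Milasevic and Nolan (1997) obtained limit laws for the center and the opening.

Milasevic and Nolan also gave an algorithm for the ordinary sphere. Its step S1 searches the caps through three observations, and its step S2 searches the caps that have two observations as a diameter. We ask how often the second step supplies the answer and, in any dimension, how many observations lie on the boundary of the minimal cap.

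Two neighboring problems have been studied. Edelsbrunner and Nikitenko (2018, 2019) computed expected numbers of random simplices whose circumscribed caps or balls contain a fixed number of other points. Those counts involve no comparison between distant caps. Henze and Klatt (2026) and Henze (2026) treat the smallest Euclidean ball containing an entire sample. There the extreme observations converge to a Poisson process, and the ball is a functional of that process.

For a fixed fraction $\alpha<1$ the situation is different. The center is selected by a competition on the scale $n^{-1/3}$, while contact with the boundary is decided on the scale $n^{-1}$. Seen from the winning center, the number of observations in the cap is a random walk with $p-1$ parameters, conditioned to stay below its initial value over a growing region. With one parameter such conditioning is classical (Bertoin and Doney, 1994). With several, Molchan (1999) found the exponent of the probability that Lévy's Brownian motion stays below a fixed level on a large ball. Our question requires the ratio of two such probabilities to converge, and we know of no earlier result of this kind for more than one parameter.

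We prove the required ratio limit theorem by regeneration across dyadic scales. The method borrows ideas from Kesten's (1986) construction of the incipient infinite cluster and from the regeneration times of Sznitman and Zerner (1999).

## 2 Contact points

Let $S$ be the unit sphere of $R^p$, $p\ge3$, and put $d=p-1$. Write $C(u,t)=\{x\in S:u'x\ge t\}$. For $0<\alpha<1$, a *minimal $\alpha$-cap* of a distribution $F$ is a cap of probability at least $\alpha$ with the largest possible $t$. As in Milasevic and Nolan (1997), $\mathcal M_\alpha(u_0)$ denotes the absolutely continuous distributions that have a unique minimal $\alpha$-cap $C(u_0,t_0)$.

Let $X_1,\dots,X_n$ be independent with distribution $F$. Put $k=\lceil n\alpha\rceil$, and let $C(u_n,t_n)$ be a smallest cap containing at least $k$ observations.

**Definition 1** *The observations on the boundary of $C(u_n,t_n)$ are its contact points, and $N_n$ is their number. The contact directions are the unit vectors $(X_i-t_nu_n)/\sqrt{1-t_n^2}$, with $X_i$ a contact point. Their list, in random order, is denoted by $\vartheta_n$.*

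We identify each tangent space $u^\perp$ with $R^d$ by a measurable choice of orthonormal frame.

**Definition 2** *For $2\le m\le p$, let $\Theta_m$ be the set of affinely independent $m$-tuples $\vartheta=(\theta_1,\dots,\theta_m)$ of unit vectors in $R^d$ whose convex hull has the origin in its relative interior.*

Every proper subfamily of a tuple in $\Theta_m$ is linearly independent.

**Proposition 1** *Let $F$ be absolutely continuous and $k\ge2$. Almost surely the empirical minimal cap is unique and contains exactly $k$ observations, $2\le N_n\le p$, and $\vartheta_n\in\Theta_{N_n}$. Moreover $t_n\ne0$, and $N_n=p$ if $t_n<0$.*

We shall use a change of variables. Linearly independent points $x_1,\dots,x_m$ of $S$ can be written uniquely as $x_i=u\cos r+\theta_i\sin r$, where $0<r<\pi/2$, the center $u$ lies in their span, and the $\theta_i$ are unit vectors in $u^\perp$. With $\varsigma=Area(S^{d-1})$, the spherical Blaschke–Petkantschin formula (Edelsbrunner and Nikitenko, 2018) states that

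$$dx_1\cdots dx_m=(\varsigma\sin^{d-1}r)^m\,\cot^{p-m}r\;du\,dr\,\mu_m(d\vartheta).\tag{1}$$

To obtain the finite measure $\mu_m$, choose a uniform $(m-1)$-dimensional subspace of $R^d$ and $m$ independent uniform unit vectors in it. Then weight their law by a constant times the power $p-m+1$ of the volume of their simplex. The constant is determined by integrating (1). When $m=p$, replacing $u$ by $-u$ gives the same formula for $\pi/2<r<\pi$.

## 3 Asymptotic properties

We begin with the local model. Let $\nu$ be the uniform distribution on $S^{d-1}$, and take a Poisson process of points $(\theta,y)$ in $S^{d-1}\times R$ with intensity $\nu(d\theta)\,dy$. For $v\in R^d$ define

$$W(v)=\#\{(\theta,y):0\le y<\theta'v\}-\#\{(\theta,y):\theta'v\le y<0\}.$$

This is the net number of observations gained by displacing the center of a cap by $v$. It is the Poisson version of Chentsov's (1957) construction of Lévy's Brownian motion. Contact points with directions $\vartheta\in\Theta_m$ are accounted for by the function

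$$\phi_\vartheta(v)=1-\#\{i:\theta_i'v\le0\}.$$

**Proposition 2** *For every $\vartheta\in\Theta_m$ the limit*

$$h(\vartheta)=\lim_{R\to\infty}\frac{P\{\phi_\vartheta(v)+W(v)\le0\text{ for all }|v|\le R\}}{P\{W(v)\le0\text{ for all }|v|\le R\}}$$

*exists. The function $h$ is bounded, $h\ge1$, and $h=1$ on $\Theta_2$.*

It follows that the numbers

$$c_{p,m}=\frac{p!}{m!}\,\frac{\int_{\Theta_m}h\,d\mu_m}{\int_{\Theta_p}h\,d\mu_p}$$

are positive and finite. They do not depend on $F$ or $\alpha$.

For the main result we make the following assumption.

(C) *$F\in\mathcal M_\alpha(u_0)$ has density $f(u_0'x)$, where $f$ is continuously differentiable near $t_0$ and $f'(t_0)>0$.*

The Langevin distributions with positive concentration satisfy (C) for every $\alpha$. Let $p_0$ denote the density of $u_0'X_1$. Under (C) it is positive at $t_0$.

**Proposition 3** *Assume (C), and let $2\le m<p$.*

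*i) If $t_0>0$, then*

$$P\{N_n=m\}\sim c_{p,m}\left(\frac{t_0}{(1-t_0^2)\,p_0(t_0)\,n}\right)^{p-m}.$$

*ii) If $t_0=0$ and $\zeta$ is standard normal, then*

$$P\{N_n=m\}\sim c_{p,m}\,E(\zeta_+^{\,p-m})\left(\frac{\sqrt{\alpha(1-\alpha)}}{p_0(0)^2\,n^{3/2}}\right)^{p-m}.$$

*iii) If $t_0<0$, then $P\{N_n<p\}=O(e^{-cn})$ for some $c>0$.*

*iv) If $t_0\ge0$, the law of $\vartheta_n$ given $N_n=m$ converges in total variation to the distribution on $\Theta_m$ proportional to $h\,d\mu_m$. For $m=p$ the same conclusion holds for every $t_0$.*

**Corollary 1** *Let $p=3$, assume (C), and suppose $t_0>0$. The probability that step S1 alone misses the minimal cap is asymptotic to*

$$\frac{c_{3,2}\,t_0}{(1-t_0^2)\,p_0(t_0)\,n},\qquad\text{where }0<c_{3,2}\le4.$$

The exponents can be read from (1). Each additional contact point brings a factor of order $n$ from the choice of an observation and removes a factor $\cot r$. The work lies in showing that the chance of such a cap beating all its competitors depends on its contact points only through the factor $h$. We have not found closed forms for the $c_{p,m}$, and distributions without rotational symmetry are not treated here.

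## 4 Proofs

Two standard results are used.

First, for an empirical measure $F_n$ and a Vapnik–Červonenkis class of sets,

$$P\{\sqrt n\,\sup|F_n-F|>x\}\le Ce^{-x^2},\tag{2}$$

where $C$ depends only on the index of the class (van der Vaart and Wellner, 1996, Section 2.14).

Second, split the state space of a Poisson process into two parts. Two events that are both preserved by adding points to the first part and deleting points from the second are nonnegatively correlated. This is the Harris inequality (Last and Penrose, 2018, Chapter 20).

### Proof of Proposition 1

Almost surely any $p$ or fewer observations are linearly independent, and no $p+1$ lie on an affine hyperplane. A minimal cap $C(u,t)$ has $|t|<1$ and at most $p$ contact points $X_i=tu+\sqrt{1-t^2}\,\theta_i$.

If the origin were outside the convex hull of the $\theta_i$, some tangent vector would have positive inner product with all of them. Moving $u$ along it would allow the cap to shrink. Hence $\sum\beta_i\theta_i=0$ for convex weights $\beta_i$, and $tu=\sum\beta_iX_i$. Linear independence shows that $t\ne0$ and that the $\theta_i$ are affinely independent.

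Now $tu$ is the point nearest the origin in the affine hull of the $X_i$ with $\beta_i>0$. These observations therefore determine the boundary of the cap, and almost surely no other observation lies on it. So all $\beta_i$ are positive and the directions belong to some $\Theta_m$.

If the cap contained more than $k$ observations, we could discard a contact point and shrink it as above. If $t<0$ and $m<p$, we could move $u$ through a small angle $s$ orthogonally to all the $\theta_i$. This changes each $u'X_i$ from $t$ to $t\cos s>t$, again contradicting minimality.

Finally, $|t|$ is the distance from the origin to the affine hull of the contact points. Its square is a nonconstant rational function of any one of those points. Distinct contact sets thus give distinct values of $|t|$ almost surely, which proves uniqueness. □

### Proof of Proposition 2

We prove a version that also applies to curved caps. An *array* consists, for each $n$, of an index set $V=\{v\in R^d:0<|v|\le R_n\}$, a Poisson process of points $(\theta,y)$, and a rule saying which points are *covered* by each $v\in V$. We require $R_n\to\infty$. We also require numbers $\epsilon=\epsilon_n\to0$ and integers $J=J_n\to\infty$, with $2^J\epsilon\le1$, such that the following hold.

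(a) The intensity is finite on bounded sets. On $\{|y|\le2^J\}$ its density with respect to $\nu(d\theta)\,dy$ lies between $1-\epsilon$ and $1+\epsilon$.

(b) A point with $|y|>|v|$ is covered exactly when $y<0$. A point with $|y|\le2^J$ is covered if $y<\theta'v-\epsilon|v|$, and is not covered if $y>\theta'v+\epsilon|v|$.

(c) The covered sets form a Vapnik–Červonenkis class of index at most $p+2$.

The local model of Section 3, in which a point is covered when $y<\theta'v$, is called the *flat* array.

Call a point *inner* if $y<0$ and *outer* otherwise. Block 1 consists of the points with $|y|\le2$, and block $l\ge2$ of those with $2^{l-1}<|y|\le2^l$. Put

$$W_l(v)=\sum_{\text{block }l}\big(1\{\text{covered by }v\}-1\{y<0\}\big),\qquad W_{i,j}=\sum_{i<l\le j}W_l .$$

Let $B_j=\{v\in V:|v|\le2^j\}$ for $j\ge1$, and $B_0=\emptyset$. The blocks are independent, and $W_{j,\infty}=0$ on $B_j$ by (b).

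An inequality between functions is meant on all of $V$ unless a region is named, and $\|\cdot\|$ is the supremum norm on $V$. Adding inner points or deleting outer points can only lower these functions. The Harris inequality therefore applies to events defined by upper bounds on them.

**Lemma 1** *The following hold for large $n$ and all $l\le J$, with constants depending only on $p$ and the displayed subscripts.*

*i) For each $s\ge1$, the variable $\xi_l=2^{-l/2}\|W_l\|$ has $L^s$ norm at most $M_s$, where $M_s\ge1$.*

*ii) Multiply the intensity of the inner points of block $l$ by $1+\sigma2^{-l/2}$, $\sigma>0$, by adding independent points. The added points never raise $W_l$. Except with probability $C/(\sigma2^{l/2})$, they lower it by at least $c\sigma2^{l/2}$ off $B_l$. The likelihood ratio $\Lambda$ of the new law to the old satisfies $E\Lambda^2\le e^{C\sigma^2}$.*

*iii) For each $K>0$, $P\{W_l\le-K2^{l/2}\text{ off }B_l\}\ge c_K>0$.*

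**Proof:** In the flat array $EW_l(v)=0$, by the symmetry $(\theta,y)\mapsto(-\theta,-y)$. For fixed $v$ and $y$, the set $\{\theta:|y-\theta'v|\le\epsilon|v|\}$ has $\nu$-measure at most $C\sqrt\epsilon$. So in any array $|EW_l(v)|\le C2^l\sqrt\epsilon\le C2^{l/2}$. To bound $W_l-EW_l$, condition on the number of points in the block and apply (2). That number is Poisson with mean of order $2^l$, and i) follows.

Choose finitely many caps of directions such that every set $\{\theta:\theta'\omega\le-0.9\}$, $|\omega|=1$, contains one of them. Their products with the interval $[-0.8\cdot2^l,-0.5\cdot2^l)$ are cells of inner points in block $l$. By (b), each $v$ off $B_l$ leaves one whole cell uncovered. Each cell receives a Poisson number of added points with mean at least $2c\sigma2^{l/2}$, for a suitable $c$, and Chebyshev's inequality gives the claimed decrease. Also $\log E\Lambda^2$ equals $\sigma^22^{-l}$ times the mean number of inner points in the block. This proves ii).

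For $\sigma$ large in terms of $K$, the event in iii) has probability at least $1/2$ under the new law, by i) and ii). The Cauchy–Schwarz inequality bounds its original probability below by $e^{-C\sigma^2}/4$. □

Fix $A=\max(3M_1,p)$, so that $P\{\|W_{l+1}\|\le A2^{l/2}\}\ge1/2$ for $l<J$. Define

$$U_j(K)=P\{W_{j,\infty}\le K2^{j/2}\},\qquad O_j=\{W_{j,\infty}\le A2^{j/2}\},\qquad o_j=P(O_j).$$

By Lemma 1 and the Harris inequality, with probability at least $c_K/2$ we have both $W_{l+1}\le A2^{l/2}$ and $W_{l+1}\le-K2^{(l+1)/2}$ off $B_{l+1}$. Together with the independent event defining $U_{l+1}(K)$, this implies $O_l$. Thus

$$U_{l+1}(K)\le C_Ko_l,\qquad o_{l+1}\le C_0\,o_l\qquad(0\le l<J),\tag{3}$$

where $C_0$ depends only on $p$.

From now until the end of Lemma 6 we assume that, for some fixed $b>0$,

$$o_0\ge2^{-bJ}.\tag{4}$$

Constants may now depend on $b$ as well. In the statements below, block indices are fixed before $n\to\infty$. Inequalities hold for $n$ beyond a threshold that may depend on those indices, but the constants do not depend on them unless this is indicated.

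**Lemma 2** *There is a $q\ge1$ such that $U_j(K)\le CK^qo_j$ for all $K\ge1$. Moreover $o_j\ge c_jo_0$, with $c_j>0$.*

**Proof:** Put $Y_j=K$ and $Y_{l+1}=Y_l/\sqrt2+\xi_{l+1}$. Let $\tau$ be the first $l>j$ with $Y_l\le11M_q$. While $Y_l>11M_q$, the conditional $L^q$ norm of $Y_{l+1}$ is at most $Y_l/\sqrt2+M_q\le0.8Y_l$. Hence

$$P\{\tau>l\}\le C_qK^q\,0.8^{q(l-j)},\qquad j\le l\le J.$$

On $\{\tau=l\}$, the inequality $W_{j,\infty}\le K2^{j/2}$ forces $W_{l,\infty}\le11M_q2^{l/2}$. Choose $q$ so that $0.8^qC_0<1$ and $0.8^q\le2^{-b-1}$. Independence and (3) give

$$U_j(K)\le\sum_{l=j+1}^JP\{\tau=l\}\,U_l(11M_q)+P\{\tau>J\}\le CK^q\big(o_j+2^{-(b+1)(J-j)}\big).$$

Apply this bound in the inequality $o_0\le E\,U_j(A+\xi_1+\dots+\xi_j)$. By (4), the term $2^{-(b+1)(J-j)}$ is negligible relative to $o_0$, so $o_j\ge c_jo_0$ for large $n$. That term is then eventually smaller than $o_j$, which gives the first assertion. □

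A *start* is a pair $(i,\phi)$ of one of two kinds. Either $i=0$ and $\phi$ is a nonrandom function with $1-p\le\phi\le0$, or $i\ge0$ and $\phi$ is the constant $-A2^{i/2}$. For a start and $j\ge i$, define

$$\mathcal E=\{\phi+W_{i,\infty}\le0\},\qquad \mathcal E_j=\{\phi+W_{i,j}\le0\text{ on }B_j\},$$

with probabilities $\pi$ and $a_j$. Thus $a_i=1$, the events $\mathcal E_j$ decrease and contain $\mathcal E$, and $\mathcal E=O_i$ for a start of the second kind. For $j>i$ put

$$G_j=\{W_{l,j}\le-A2^{j/2}\text{ off }B_j\text{ for all }i\le l<j\},$$

$$Z_j=1+2^{-j/2}\Big(\|\phi\|+\sum_{i<l\le j}\|W_l\|\Big).$$

We call $j$ a *cut* if $G_j\cap O_j$ occurs. At a cut, the earlier blocks are negative enough off $B_j$ to absorb all the later ones. Therefore

$$\mathcal E\cap\{j\text{ is a cut}\}=(\mathcal E_j\cap G_j)\cap O_j,\tag{5}$$

and the two events on the right are independent.

**Lemma 3** *For every start and every $j>i$,*

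$$P(\mathcal E_j\cap G_j)\,o_j\ge c\pi,\qquad P(\mathcal E\cap\{Z_j>K\})\le C\pi/K.$$

*If $Y\ge0$ depends only on block $j$, then $E(Y1_{\mathcal E})\le C\pi\,(EY^2)^{1/2}$. For starts of the first kind, $c\,o_0\le\pi\le o_0$.*

**Proof:** With probability at least $1/2$ we have $\sum_{l<j}\|W_l\|\le6M_12^{j/2}$. Lemma 1 iii), applied to block $j$, then gives $P(G_j)\ge c$. By the Harris inequality and (5),

$$P(\mathcal E_j\cap G_j)\ge ca_j,\qquad \pi\ge ca_jo_j.\tag{6}$$

The event $\mathcal E_l\cap G_l\cap\{\|W_{l+1}\|\le A2^{l/2}\}$ implies $\mathcal E_{l+1}$. So $a_l\le C_1a_{l+1}$ for $l>i$. This also holds for $l=i$. For a start of the first kind it suffices that block 1 have no outer point, and for one of the second kind $a_{i+1}\ge1/2$.

Since $\xi_l$ is independent of $\mathcal E_{l-1}\supset\mathcal E_j$, Minkowski's inequality yields

$$\{E(Z_j^s1_{\mathcal E_j})\}^{1/s}\le(1+A)a_j^{1/s}+M_s\sum_{i<l\le j}2^{(l-j)/2}\big(C_1^{j-l+1}a_j\big)^{1/s}.$$

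For $s$ large the sum is geometric. Hence $E(Z_j^s1_{\mathcal E_j})\le C_sa_j$ for large $s$, and for all $s\ge1$ by Hölder's inequality.

On $\mathcal E$ we have $W_{j,\infty}\le2^{j/2}Z_j$. If $Y\ge0$ depends on the blocks up to $j$, Lemma 2 therefore gives

$$E(Y1_{\mathcal E})\le Co_j\,E(YZ_j^q1_{\mathcal E_j}).\tag{7}$$

Taking $Y=1$ gives $\pi\le Ca_jo_j$, and (6) gives the first assertion. Taking $Y=Z_j/K$ gives the second.

If $Y$ depends only on block $j$, the expectation on the right of (7) is at most $(a_{j-1}EY^2)^{1/2}(Ca_j)^{1/2}$. This gives the third assertion. The last follows from (6) with $j=1$, Lemma 2, and $\phi\ge-A$. □

**Lemma 4** *For every start,*

$$\lim_{L\to\infty}\limsup_{n\to\infty}P\{\text{no cut in }(i,L]\mid\mathcal E\}=0.$$

**Proof:** By a diagonal argument it is enough to treat a subsequence along which, for every $L$, the conditional probability converges to some $\rho_L$. These limits decrease to a number $\rho$, and we must show that $\rho=0$.

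For $i<l\le j$, call $l$ a *$j$-cut* if $G_l$ occurs and $W_{l,j}\le A2^{l/2}$ on $B_j$. This depends only on the blocks up to $j$, and every cut $l\le j$ is a $j$-cut.

Fix $K\ge1$ and $L>i$. For $j>L$ let

$$\mathcal E'=\mathcal E\cap\{\phi+W_{i,\infty}\le-K2^{L/2}\text{ off }B_j\}.$$

Apply Lemma 1 ii) to block $j$ with $\sigma=2^{-j/4}$. If $j$ is large in terms of $K$ and $L$, the added points turn a configuration in $\mathcal E$ into one in $\mathcal E'$, except with probability $C2^{-j/4}$. Thus

$$(1-C2^{-j/4})\pi\le E(\Lambda1_{\mathcal E'})\le P(\mathcal E')+E(|\Lambda-1|1_{\mathcal E}).$$

Since $E(\Lambda-1)^2\le C\sigma^2$, Lemma 3 shows that $P(\mathcal E\setminus\mathcal E')\le C2^{-j/4}\pi$.

On $\mathcal E'\cap\{Z_L\le K\}$ we have $W_{l,\infty}\le0$ off $B_j$ for all $i<l\le L$. On this event every $j$-cut in $(i,L]$ is a cut. Let $\mathcal D$ be the event that $Z_j\le K$ and $(i,L]$ contains no $j$-cut. By Lemma 3,

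$$P(\mathcal E,\text{ no cut in }(i,L])\le P(\mathcal E\cap\mathcal D\cap\{Z_{j+1}\le K\})+C(K^{-1}+2^{-j/4})\pi.$$

By (7), the first term on the right is at most $C_KP(\mathcal D\cap\mathcal E_{j+1})\,o_{j+1}$.

On $\mathcal D$, the event $\{W_{j+1}\le-(A+K)2^{(j+1)/2}\text{ off }B_{j+1}\}$ implies $G_{j+1}$. Condition on the blocks up to $j$, and use the Harris inequality in block $j+1$ together with (5). This gives

$$P(\mathcal D\cap\mathcal E_{j+1})\,o_{j+1}\le C_KP(\mathcal E\cap\mathcal D\cap\{j+1\text{ is a cut}\}).$$

On the last event the first cut lies in $(L,j+1]$. Dividing by $\pi$ and letting $n\to\infty$, we obtain

$$\rho\le\rho_L\le C_K(\rho_L-\rho)+C(K^{-1}+2^{-j/4}).$$

Let $j$, then $L$, then $K$ tend to infinity. □

If $j$ is a cut, then $W_{l,\infty}\le0$ off $B_j$ for $i\le l<j$. An earlier index is then a cut exactly when it is a $j$-cut. Consequently

$$\mathcal E\cap\{\text{the first cut is }j\}=I_j\cap O_j,\tag{8}$$

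where $I_j=\mathcal E_j\cap G_j\cap\{\text{no }j\text{-cut in }(i,j)\}$ depends only on blocks $i+1,\dots,j$.

For $\vartheta\in\Theta_m$, let $\phi_n(v)$ be one minus the number of the points $(\theta_1,0),\dots,(\theta_m,0)$ that $v$ does not cover. We refer to these as contact points. Call $\vartheta$ *admissible* if, for large $n$, no $v\in V$ covers all of them. Then $(0,\phi_n)$ is a start. In the flat array every $\vartheta$ is admissible and $\phi_n=\phi_\vartheta$.

**Lemma 5** *Consider the start $(0,0)$, the start $(0,\phi_n)$ for an admissible $\vartheta$, or a start of the second kind. Then $P(I_j)$ and $P(\mathcal E_j\cap G_j)$ converge to the corresponding probabilities for the flat model on $R^d\setminus\{0\}$.*

**Proof:** By (a), the law of the first $j$ blocks converges in total variation. The events are determined by finitely many maxima of $W_{l,l'}$ or $\phi+W_{l,l'}$, each taken over a set $B_{l'}$ or its complement. It suffices to show, for almost every fixed configuration, that each maximum eventually equals its flat value.

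Take maximizers $v_n$. Along a subsequence the sets of covered Poisson points and covered contact points are constant. The latter is a proper subset of the contact points, so its directions are linearly independent.

Suppose first that $v_n\to v$. By (b), the covered points satisfy $y\le\theta'v$ and the uncovered ones satisfy $y\ge\theta'v$. Consider the hyperplanes $\{w:\theta'w=y\}$ that pass through $v$ and belong to Poisson points or covered contact points. Include also the sphere bounding the region, if it passes through $v$. Almost surely the normals of all these surfaces at $v$ are linearly independent. A small displacement of $v$ into the region therefore makes the corresponding inequalities strict.

Suppose instead that $|v_n|\to\infty$ and $v_n/|v_n|\to\omega$. Now covered points have $\theta'\omega\ge0$ and uncovered points have $\theta'\omega\le0$. The Poisson and covered contact directions orthogonal to $\omega$ are almost surely linearly independent. Perturb $\omega$ to make their inequalities strict, and go far along the resulting ray.

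In either case we obtain a point of the flat model that covers the same Poisson points and at least the same contact points. So the flat maximum is at least the upper limit of the array maxima.

The same displacement, applied to a flat maximizer, produces one at which these inequalities are strict. By (b) they persist in the array for large $n$. This gives the reverse inequality. □

**Lemma 6** *In every array satisfying (4), and for every admissible $\vartheta$,*

$$P\{W_{0,\infty}\le0\}/o_0\to H_0,\qquad P\{\phi_n+W_{0,\infty}\le0\}/o_0\to H(\vartheta).$$

*The limits do not depend on the array or on $b$, and $0<H_0\le H(\vartheta)\le1$.*

**Proof:** By (3) and Lemma 2, every subsequence has a further subsequence along which $o_j/o_0\to\omega_j\in(0,\infty)$ for all $j$. For the starts in Lemma 5, formula (8) and Lemma 4 give

$$\pi/o_0\longrightarrow\sum_{j>i}\big(\lim_nP(I_j)\big)\,\omega_j.\tag{9}$$

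It remains to show that the sequence $(\omega_j)$ is always the same.

For the start of the second kind at $i$, let $\kappa(i,j)$ and $g(i,j)$ be the limits of $P(I_j)$ and $P(\mathcal E_j\cap G_j)$, and put $g(j,j)=1$. By Lemma 5 these numbers do not depend on the array. From (9) and Lemma 3,

$$\omega_i=\sum_{j>i}\kappa(i,j)\,\omega_j,\qquad g(i,j)\,\omega_j\ge c\,\omega_i\quad(j>i).$$

If $l$ is a cut for the start at $i$, then $W_{l',j}\le W_{l,j}$ off $B_j$ whenever $i\le l'<l<j$. The later cuts are therefore exactly the cuts for the start at $l$. Decomposing $O_i\cap\{j\text{ is a cut}\}$ according to its first cut, dividing by $o_j$ and passing to the limit gives

$$g(i,j)=\sum_{i<l\le j}\kappa(i,l)\,g(l,j).$$

Hence $\kappa(i,j)\omega_j/\omega_i$ is the transition matrix of a strictly increasing Markov chain. From $i$ this chain visits any given $j>i$ with probability $g(i,j)\omega_j/\omega_i\ge c$.

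Let $(\tilde\omega_j)$ come from another subsequence or another array. The function

$$\psi_j=\tilde\omega_j/\omega_j-\inf_l\tilde\omega_l/\omega_l$$

is nonnegative and harmonic for the chain. Optional stopping gives $\psi_i\ge c\psi_j$ for all $j>i$. Since $\inf\psi=0$, it follows that $\psi$ is bounded and tends to zero. The chain tends to infinity, so harmonicity forces $\psi=0$. As $\omega_0=\tilde\omega_0=1$, the two sequences coincide.

The bounds on the limits follow from Lemma 3 and $\phi_n\le0$. □

To finish the proof of Proposition 2, take the flat array with any $R_n\to\infty$, $\epsilon=0$ and $J=\lceil\log_2R_n\rceil$. Then $o_J=1$, so (3) gives $o_0\ge C_0^{-J}$ and (4) holds. Lemma 6 shows that $h=H/H_0$ exists and lies in $[1,1/H_0]$.

If $m=2$, then $\phi_\vartheta$ vanishes off a hyperplane. Almost surely $W$ attains its maximum over a ball on a set with nonempty interior. The two probabilities defining $h$ are then equal, so $h=1$. □

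### Proof of Proposition 3

Write $D(u,r)=C(u,\cos r)$, $r_0=\arccos t_0$ and $r_n=\arccos t_n$. Let $\gamma_n$ be the supremum of $|F_n-F|$ over all caps.

If $t_0<0$, compactness gives $\sup_uF(C(u,0))<\alpha$. By (2), $P\{t_n\ge0\}$ is exponentially small, and iii) follows from Proposition 1.

For the other assertions we localize the problem and apply Lemma 6. Call a quantity *negligible* if it is $O(n^{-a})$ for every $a$.

*Localization.* Let $(u,r)$ be near $(u_0,r_0)$. The caps $D(u,r)$ and $D(u_0,r)$ have the same area, and $f$ is increasing near $t_0$. So the difference of their probabilities is the integral of $|f(u_0'x)-f(\cos r)|$ over their symmetric difference. Since $f'(t_0)>0$,

$$F(D(u_0,r))-F(D(u,r))\ge c\,\mathrm{dist}(u,u_0)^2.\tag{10}$$

By (2), the event $\{\gamma_n\le n^{-1/2}\log n\}$ fails with negligible probability. The function $F(D(u_0,r))$ has positive derivative at $r_0$. On that event we therefore have

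$$r_n\le r_0+C(\gamma_n+1/n),\qquad |F(D(u_n,r_n))-\alpha|\le\gamma_n+1/n.$$

Compactness and uniqueness of the population cap place $(u_n,r_n)$ in the range of (10) for large $n$. It follows that, on the same event,

$$|r_n-r_0|+\mathrm{dist}(u_n,u_0)^2\le C(\gamma_n+1/n).\tag{11}$$

Put $\delta=n^{-1/5}$, and let $T_n$ be the set of $(u,r)$ such that

$$\mathrm{dist}(u,u_0)\le\delta,\qquad|r-r_0|\le\delta,\qquad|F(D(u,r))-\alpha|\le2n^{-1/2}\log n.$$

Then $(u_n,r_n)\in T_n$ except with negligible probability.

Call a cap $D(u,r)$ with $(u,r)\in T_n$ a *local winner* if it contains exactly $k$ observations, has an observation on its boundary, and every $D(x,r)$ with $0<\mathrm{dist}(x,u)\le2\delta$ contains fewer than $k$ observations. When $(u_n,r_n)\in T_n$, the minimal cap is the only local winner. There are only polynomially many possible contact sets. We may therefore replace probabilities about the minimal cap by expected numbers of local winners, with negligible error.

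*The array of a cap.* Fix $(u,r)\in T_n$ and put $\lambda=n\,p_0(t_0)\sin r_0$. Give coordinates $(\theta,y)$ to the point at distance $r+y/\lambda$ from $u$ in direction $\theta$. Say that $v$ covers this point if it lies in $D(\exp_u(v/\lambda),r)$, where $0<|v|\le2\lambda\delta$. Points with $|y|>2\lambda\delta$ play no role. For the others, the distance to $\exp_u(v/\lambda)$ is

$$r+\lambda^{-1}\{y-\theta'v+O(\delta|v|)\}.$$

In this range, a Poisson process of intensity $nF$ has intensity $(1+O(\delta))\,\nu(d\theta)\,dy$. The first part of (b) is the triangle inequality, and caps satisfy (c). So every choice of $(u,r)\in T_n$, depending on $n$, defines an array with $\epsilon=C\delta$ and $J=\lfloor\frac16\log_2n\rfloor$.

If $r<\pi/2$, covering a contact point $(\theta_i,0)$ requires $\theta_i'v>0$, so every $\vartheta\in\Theta_m$ is admissible. If $m=p$, then $\min_i\theta_i'v\le-c(\vartheta)|v|$ with $c(\vartheta)>0$, so $\vartheta$ is admissible for every choice of $r$.

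Place $m$ observations on the boundary of $D(u,r)$ in directions $\vartheta$. The cap is a local winner exactly when $k-m$ of the other observations fall inside it and their field satisfies $\phi_n+W_{0,\infty}\le0$.

*Poisson approximation.* Put $\eta=F(D(u,r))$. Let $\eta_1$ and $\eta_2$ be the probabilities of the bands of width $2\delta$ just inside and just outside the boundary. Both are of order $\delta$. Given that $k-m$ of the other observations fall inside the cap, the counts in these bands are independent binomials with parameters $(k-m,\eta_1/\eta)$ and $(n-k,\eta_2/(1-\eta))$.

Compare them with Poisson counts of means $n\eta_1$ and $n\eta_2$. The means differ by $O(\delta\sqrt n\log n)$. For counts within $\sqrt{n\delta}\log n$ of the Poisson means, Stirling's formula shows that the ratio of the probabilities is $1+O(\sqrt\delta\log^2n)$. The remaining counts have negligible probability under both laws. Given the counts, the positions have the same law in the two models.

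Thus the conditional probability of being a local winner equals, up to a negligible term,

$$(1+o(1))\,P\{\phi_n+W_{0,\infty}\le0\},$$

with the last probability computed in the array. This holds uniformly in $u$, $r$ and $\vartheta$.

*Integration.* Let $w=\binom nk\eta^k(1-\eta)^{n-k}$. Uniformly on $T_n$,

$$\binom nm\binom{n-m}{k-m}\eta^{k-m}(1-\eta)^{n-k}=(1+o(1))\frac{n^m}{m!}\,w.$$

At each contact point $x$ we also have $n\varsigma f(u_0'x)\sin^{d-1}r=(1+o(1))\lambda$.

Take $b=18p$. The probability $P\{\phi_n+W_{0,\infty}\le0\}$ is always at most $o_0=o_0(u,r)$, because $\phi_n\ge-A$. The part of $T_n$ on which (4) fails therefore contributes $O(n^{-2p})$ to the expected number of local winners.

On the rest of $T_n$, restricted to $r<\pi/2$ if $m<p$, Lemma 6 applies to every sequence of pairs $(u,r)$. So for each $\vartheta$, the ratio of that probability to $o_0$ converges to $H(\vartheta)$ uniformly in $(u,r)$.

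Define a measure on $T_n$ by $dQ_n=\lambda^pw\,o_0\,du\,dr$. Formula (1) and dominated convergence in $\vartheta$ now give

$$E[\chi(r_n);N_n=m,\vartheta_n\in\Gamma]=\frac{\lambda^{m-p}}{m!}\Big(\int_\Gamma H\,d\mu_m+o(1)\Big)\int\chi(r)(\cot r)_+^{p-m}\,dQ_n+O(n^{-2p}).\tag{12}$$

This holds for $2\le m\le p$, uniformly over Borel sets $\Gamma\subset\Theta_m$ and measurable functions $0\le\chi\le1$. For $m=p$ the cotangent factor is read as 1.

Sum (12) over $m$, with $\chi=1$ and $\Gamma=\Theta_m$. The left sides add to one, so

$$Q_n(T_n)\to p!\Big/\int_{\Theta_p}H\,d\mu_p,\qquad P\{N_n=p\}\to1.$$

If $t_0>0$, then $\cot r\to\cot r_0$ uniformly on $T_n$. Since $H=H_0h$ and

$$\frac{\cot r_0}{\lambda}=\frac{t_0}{(1-t_0^2)\,p_0(t_0)\,n},$$

assertion i) follows from (12).

Now let $t_0=0$. Compare (12) for $m$ contact points and $\chi=1$ with (12) for $p$ contact points and $\chi(r)=\min\{1,(\cot r)_+^{p-m}\}$. With this second $\chi$, we obtain

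$$P\{N_n=m\}=(c_{p,m}+o(1))\,\lambda^{m-p}E[\chi(r_n);N_n=p]+O(n^{-2p}).$$

Compactness and (10) show that $F\in\mathcal M_\beta(u_0)$ for all $\beta$ near $\alpha$. Under this condition, and with $p_0$ positive and continuous at $t_0$, Proposition 3 of Milasevic and Nolan (1997) states that

$$\sqrt n\,(t_n-t_0)\xrightarrow{\mathcal L}\zeta\sqrt{\alpha(1-\alpha)}\big/p_0(t_0).$$

By (2) and (11), all moments of $\sqrt n\,t_n$ are bounded. Hence

$$E[\chi(r_n);N_n=p]\sim E(\zeta_+^{\,p-m})\left(\frac{\sqrt{\alpha(1-\alpha)}}{p_0(0)\sqrt n}\right)^{p-m}.$$

Since $\lambda=n\,p_0(0)$, this proves ii).

In every case covered by iv), the error $O(n^{-2p})$ is of smaller order than $P\{N_n=m\}$. Dividing (12), with $\chi=1$, by its value at $\Gamma=\Theta_m$ proves iv). □

### Proof of Corollary 1

By Proposition 1, step S1 misses the minimal cap exactly when $N_n=2$, apart from a null event. So only the bound on $c_{3,2}$ needs proof.

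Integrating (1) with $p=3$ shows that $\mu_2(\Theta_2)=2/\pi$. It also shows that the density of $\mu_3$ with respect to $\nu^3$ is twice the area of the triangle. If the three directions cut the circle into arcs $s_1,s_2,s_3$, this density is $\sum\sin s_i$, and $\Theta_3$ is the set on which all $s_i<\pi$. Therefore

$$\mu_3(\Theta_3)=\frac3{2\pi^2}\int_0^\pi s\sin s\,ds=\frac3{2\pi}.$$

Since $h=1$ on $\Theta_2$ and $h\ge1$ on $\Theta_3$, we conclude that $c_{3,2}\le3\,\mu_2(\Theta_2)/\mu_3(\Theta_3)=4$. □
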